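# The Type II Error Probability of the Distributed Test of Independence up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the test of independence in which one of two sequences reaches the detector through a link of rate $R$. Espinosa, Silva and Piantanida bounded the gap between the minimum Type II error probability and its exponential approximation when the Type I restriction $\epsilon_n$ vanishes. Their upper and lower bounds differ in sign and in order. We first find the exact leading term of this gap for every subexponentially vanishing $\epsilon_n$, every source with full support, and every rate at which the constraint is active. Our main result determines the error probability itself up to a constant factor, uniformly over $e^{-cn}\le\epsilon<1/2$. It requires a nondegeneracy condition, which we verify at all rates for a binary remote source and at all high rates for general alphabets. The formula contains a factor with no centralized counterpart, which comes from describing the type of the remote sequence.

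## I. Introduction

In distributed detection, a fusion center decides on the basis of compressed measurements. In the basic example, a sensor describes $X^n$ at rate $R$, and a detector that observes $Y^n$ tests whether the two sequences are independent. Ahlswede and Csiszár [2] found the exponent $\xi(R)$ of the minimum Type II error $\beta_n(\epsilon,R)$.

Espinosa, Silva and Piantanida [1] asked how well $e^{-n\xi(R)}$ approximates $\beta_n(\epsilon_n,R)$ when $\epsilon_n\to0$. Their main result [1, Theorem 2] bounds the gap $\xi(R)+\frac1n\log\beta_n(\epsilon_n,R)$ as in the middle columns below. The last column is proved here, with an explicit constant $V>0$.

| $\epsilon_n$ | Lower bound in [1] | Upper bound in [1] | Gap, up to a factor $1+o(1)$ |
|---|---|---|---|
| $1/\log n$ | $-O(1/\sqrt{\log n})$ | $O(n^{-1/3}\log n)$ | $\sqrt{2V\log\log n/n}$ |
| $n^{-p}$, $p<2$ | $-O(n^{-p/2})$ | $O(n^{-1/3}\log n)$ | $\sqrt{2Vp\log n/n}$ |
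| $n^{-p}$, $p\ge2$ | $-O(n^{-1}\log n)$ | $O(n^{-1/3}\log n)$ | $\sqrt{2Vp\log n/n}$ |
| $e^{-n^p}$, $p<1$ | $-O(n^{-1}\log n)$ | $O(n^{-(1-p)/3}\log n)$ | $\sqrt{2V}\,n^{-(1-p)/2}$ |

### A. Summary of contributions

1. Theorem 1 gives the leading term of the gap for every subexponentially vanishing restriction.
2. Theorem 2, the main result, gives $\log\beta_n(\epsilon,R)$ to within $O(1)$ for regular sources and rates. One formula covers constant restrictions below $1/2$, the four regimes above, and exponential restrictions with a small exponent.
3. Proposition 1 verifies regularity for two broad classes, and Section V evaluates the result for binary sources.

### B. Related works

For centralized tests, sharp expansions go back to Strassen [4] and to Csiszár and Longo [5]. Moderate deviations are treated in [6]. The zero-rate distributed problem is studied in [7].

At positive rates, Han and Kobayashi [3] and Weinberger and Kochman [8] give achievable trade-offs between the two exponents. Liu, van Handel and Verdú [9] prove the converse $-\log\beta_n\le n\xi(R)+O(\sqrt n)$. Its correction term is positive, so it does not detect the loss caused by a small $\epsilon$.

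The closest results concern source coding with side information at a fixed error probability. For the Wyner–Ahlswede–Körner problem, Liu [11] improved the achievable dispersion of [10] to a variance of the same form as our $V$. He also proved a converse on type classes with an $O(\sqrt n)$ slack. Zhou [12] reports that Cao has since proved the matching second-order converse. Zhou himself determines the second-order Wyner–Ziv rate, extending Li and Li [13], by means of posterior decompositions, martingales and a conditional Efron–Stein inequality.

We therefore do not claim the form of $V$, or those tools, as new. These works stop at accuracy $o(\sqrt n)$ for fixed $\epsilon$. Our contribution is accuracy $O(1)$, uniformly as $\epsilon$ vanishes.

We use several other known ideas:

- the convex-envelope description of $\xi(R)$ [14];
- the $\frac12\log n$ cost of covering [15];
- test channels adapted to the source type, and random ordering of coordinates [11];
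- conditional entropy under random erasures [16];
- the randomized concentration method of Chen and Shao [17].

Section II fixes the setting. Sections III and IV state the results, Section V gives examples, and Section VI concludes. The proofs are in the Appendix.

## II. Problem Setting and Preliminaries

Let $P_{XY}$ be a strictly positive distribution on a finite set $\mathcal X\times\mathcal Y$. This is the condition $C(P_{XY})<\infty$ of [1]. Write $W=P_{Y|X}$. The hypotheses are
$$H_0:(X^n,Y^n)\sim P_{XY}^n,\qquad H_1:(X^n,Y^n)\sim P_X^nP_Y^n.$$
An encoder $f$ maps $\mathcal X^n$ to at most $e^{nR}$ messages. On receiving $m$, the detector accepts $H_0$ if $Y^n\in\mathcal D_m$. The least Type II error among schemes with Type I error at most $\epsilon$ is $\beta_n(\epsilon,R)$.

Logarithms are natural. The standard normal tail and density are $Q$ and $\phi$, and $\imath$ denotes information density. Positive constants $c,C$ depend only on $(P_{XY},R)$ and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$.

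### A. Review of centralized HT results

Without a rate constraint, and for fixed $\epsilon$, Strassen [4] gives
$$-\log\beta_n(\epsilon)=nI(X;Y)-\sqrt{n\operatorname{Var}\imath(X;Y)}\,Q^{-1}(\epsilon)+\tfrac12\log n+O(1).$$

### B. Review of distributed HT results

By [2], the exponent for fixed $\epsilon$ is
$$\xi(R)=\max\{I(U;Y):\ U-X-Y,\ I(U;X)\le R\}.$$
By [1, Theorem 1], it is unchanged for subexponential $\epsilon_n$. We assume throughout that the rate constraint is active, meaning $0<\xi(R)<I(X;Y)$.

We need the dual form of this problem [14]. For a random distribution $\pi$ on $\mathcal X$, the function
$$(\mu,h)\mapsto\max\{\mathbb ED(\pi W\|P_Y):\mathbb E\pi=\mu,\ \mathbb EH(\pi)\ge h\}$$
is concave. A supporting hyperplane at the interior point $(P_X,H(X)-R)$ gives $g\in\mathbb R^{\mathcal X}$ and $\lambda\ge0$ such that
$$\Gamma(\pi):=\langle\pi,g\rangle-\lambda H(\pi)-D(\pi W\|P_Y)\ge0,\qquad \xi(R)=\langle P_X,g\rangle-\lambda(H(X)-R).\tag{1}$$
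Here $\lambda>0$, because $\xi(R)<I(X;Y)$. Thus $U$ is optimal exactly when $I(U;X)=R$ and all its posteriors $P_{X|U=u}$ are zeros of $\Gamma$.

The zeros are interior, since entropy has infinite slope at the boundary. Stationarity at a zero $\pi$ gives
$$\sum_yW(y|x)\log\frac{\pi W(y)}{P_Y(y)}=\lambda\log\pi(x)+g(x).\tag{2}$$
Two distinct zeros determine $(g,\lambda)$ through (2), so $\lambda=\xi'(R)$.

Put $\gamma=g+\lambda\log P_X$ and $v(\pi)=\sum_x\pi(x)\operatorname{Var}_{W(\cdot|x)}\log(\pi W/P_Y)$. Define
$$V_1=\operatorname{Var}\gamma(X),\qquad V_2=\min_{U\text{ optimal}}\mathbb E\,v(P_{X|U})>0,\qquad V=V_1+V_2.$$
By compactness and Carathéodory's theorem, a finite $U$ attains the minimum. By (2), $V$ is the least value of $\operatorname{Var}[\imath(U;Y)-\lambda\imath(U;X)]$ over optimal $U$.

## III. Asymptotic Result

**Theorem 1.** If $\epsilon_n\to0$ and $\log(1/\epsilon_n)=o(n)$, then
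$$-\log\beta_n(\epsilon_n,R)=n\xi(R)-(1+o(1))\sqrt{2nV\log(1/\epsilon_n)}.$$

The proof is in Appendix A. It does not assume that the optimal $U$ is unique, and it gives the last column of the table in Section I.

## IV. Finite-length Result

Call $(P_{XY},R)$ **regular** if the following three conditions hold:

- the zeros $\pi_u$, $u\in\mathcal U$, of $\Gamma$ are linearly independent;
- the Hessian of $\Gamma$ on the simplex is positive definite at each zero;
- $P_X=\sum_uw_u\pi_u$ with every $w_u>0$.

There are at least two zeros, since $R>0$. Also $\lambda<1$, since $\Gamma$ is convex when $\lambda\ge1$.

**Proposition 1.** Suppose that the rows of $W$ are distinct. If $|\mathcal X|=2$, every $R\in(0,H(X))$ is regular. For any $\mathcal X$, there is $R_0<H(X)$ such that every $R\in(R_0,H(X))$ is regular.

For $s>0$ define
$$\Psi(\mu,s)=\max_{P_{U|X}:\,I(U;X)\le R}\ \min_{\tilde W}\Big\{D(\tilde P_{Y|U}\|P_Y|P_U)+\tfrac1sD(\tilde W\|W|P_{UX})\Big\},$$
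$$\Lambda(s)=\min_\mu\{(1+s)D(\mu\|P_X)+s\Psi(\mu,s)\}.\tag{3}$$
Here $X\sim\mu$, and the channel $\tilde W$ from $(U,X)$ to $Y$ induces $\tilde P_{Y|U}$. This is a Lagrangian exponent of the Han–Kobayashi kind [3], with the test channel adapted to $\mu$.

**Lemma 1.** For a regular pair and small $s>0$, the minimizer $\mu_s$ in (3) is unique. Let $\lambda_s$ be the multiplier of the rate constraint in $\Psi(\mu_s,s)$, and let $D_s=D(\mu_s\|P_X)$. Then $\Lambda,\mu_s,\lambda_s$ extend analytically to $s=0$, with $\lambda_0=\lambda$ and $D_s=V_1s^2/2+O(s^3)$. The equations
$$\theta^2/2=\Lambda(s)-s\Lambda'(s),\qquad E(\theta)=\Lambda'(s)\tag{4}$$
define an analytic change of variable $\theta=\sqrt V s+O(s^2)$ and an analytic function
$$E(\theta)=\xi(R)-\sqrt V\,\theta+\sum_{k\ge2}E_k\theta^k.$$

**Theorem 2.** Let $(P_{XY},R)$ be regular. There are $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and all $e^{-cn}\le\epsilon<1/2$. Put $z=Q^{-1}(\epsilon)$, let $s$ correspond to $\theta=z/\sqrt n$ in (4), and put $B=\sqrt{1+nD_s}$. Then
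$$\boxed{\ \beta_n(\epsilon,R)\ \asymp\ B^{\lambda_s}\;n^{-(1-\lambda_s)/2}\;e^{-nE(z/\sqrt n)}\ }\tag{5}$$
with constants that depend only on $(P_{XY},R)$.

The proof is in Appendices B–D.

### A. Discussion of Theorem 2

**(i)** In the four regimes of [1], $(\lambda_s-\lambda)\log n\to0$. Hence
$$-\log\beta_n(\epsilon_n,R)=n\xi(R)-\sqrt{nV}z+\sum_{k=2}^mE_k\frac{z^k}{n^{k/2-1}}+\frac{1-\lambda}2\log n-\lambda\log B+O(1).$$
One may take $m=2$ for logarithmic and polynomial restrictions, and $m=\lceil(1+p)/(1-p)\rceil$ for $\epsilon_n=e^{-n^p}$. The gap studied in [1] is thus known to within $O(1/n)$.

**(ii)** For fixed $\epsilon<1/2$,
$$-\log\beta_n(\epsilon,R)=n\xi(R)-\sqrt{nV}Q^{-1}(\epsilon)+\tfrac{1-\lambda}2\log n+O(1).$$
In particular, the order $n^{-1/3}\log n$, whose optimality is raised as a question in [1], is not optimal.

**(iii)** If $V_1>0$, then $B\asymp1+z$. For vanishing $\epsilon$, the factor $B^{\lambda_s}$ is then of order $(\log(1/\epsilon))^{\lambda_s/2}$. Neither an expansion at fixed $\epsilon$ nor an error exponent detects it.

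**(iv)** Let $\epsilon=e^{-nr}$ with $r>0$ fixed and small, and let $s$ correspond to $\theta=\sqrt{2r}$. We have $z^2/2=nr-\frac12\log n+O(1)$ and $E'(\theta)=-\theta/s$. If $\mu_s\ne P_X$, it follows that
$$\beta_n(e^{-nr},R)=\Theta\big(n^{\lambda_s-\frac12-\frac1{2s}}e^{-nE(\sqrt{2r})}\big).$$
If $\mu_s=P_X$, the same formula holds with $\lambda_s/2$ in place of $\lambda_s$.

### B. Interpretation of Theorem 2

The optimal scheme suggests the following reading of (5). As in a centralized test, thresholding the likelihood ratio gains a factor $n^{-1/2}$. Covering the source costs $\frac12\log n$ nats of rate, and each nat costs $\lambda_s$ in $-\log\beta_n$.

Finally, the best threshold depends on $\log(\mu_s^n/P_X^n)(X^n)$, which fluctuates on the scale $B$. Reporting it to unit precision costs another $\log B$ nats. The converse shows that no scheme improves on the resulting total.

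## V. Application Examples

Let $X\sim\mathrm{Bern}(p)$, and let $W$ be binary symmetric with crossover probability $\alpha\in(0,1/2)$. Write $R=h_2(p)-h_2(d)$, where $h_2$ is the binary entropy and $0<d<\min(p,1-p)$. Put $q=\alpha(1-d)+d(1-\alpha)$. By Mrs. Gerber's lemma [18], the zeros of $\Gamma$ are $d$ and $1-d$. Hence
$$\lambda=(1-2\alpha)\frac{\log((1-q)/q)}{\log((1-d)/d)}.$$

We have $\gamma(1)-\gamma(0)=\Gamma'(p)$. By symmetry and Appendix E, $\Gamma'$ vanishes exactly at $d$, $1/2$ and $1-d$. Thus $V_1>0$, and the factor in (iii) is present, for every biased source.

For $p=1/2$, symmetry gives $\mu_s=P_X$. Then $B=1$ and $V=\alpha(1-\alpha)\log^2((1-q)/q)$.

For instance, take $p=1/2$, $\alpha=0.1$ and $d=0.11$. Then $\xi(R)\approx0.210$, $V\approx0.193$ and $\lambda\approx0.560$. At $n=1000$ and $\epsilon=10^{-3}$, the first two terms of (i) are about $210$ and $-43$ nats.

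## VI. Summary and Concluding Remarks

We found the leading correction to $e^{-n\xi(R)}$ for all positive sources and active rates. For regular pairs, we determined the minimum Type II error up to a constant factor.

The constants $c$, $n_0$ and those in (5) are not computed. Theorem 2 also does not cover irregular pairs, sources with zero entries, or large Type I exponents.

## Appendix

Bold letters denote sequences of length $n$, and $n$ is large. For $\ell\in\mathbb R^{\mathcal Y}$ put
$$m_{s,\ell}(x)=-\frac1s\log\sum_yW(y|x)e^{-s\ell(y)},\qquad W^{s,\ell}(y|x)=W(y|x)e^{-s(\ell(y)-m_{s,\ell}(x))}.$$
Both are analytic at $s=0$, where $m_{0,\ell}(x)=\sum_yW(y|x)\ell(y)$. We use standard facts on types [19], standard concentration inequalities [20], and the Berry–Esseen theorem.

### A. Proof of Theorem 1

Put $r_n=\sqrt{2n\log(1/\epsilon_n)}$, so that $\sqrt n\ll r_n\ll n$. Fix $\eta\in(0,1)$.

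*Direct part.* Take a finite $U$ attaining $V_2$. Reject $H_0$ if the type of $\mathbf x$ is farther than $Cr_n/n$ from $P_X$. For large $C$, this has probability $o(\epsilon_n)$.

Extend each remaining type to a joint type within $O(r_n/n)$ of $P_{UX}$ whose mutual information is $R-C'\log n/n+O(1/n)$. This is possible because $\imath(u;x)$ is nonconstant in $u$ for some $x$. For large $C'$, the type covering lemma lets the encoder send a word $\mathbf u$ having this joint type with $\mathbf x$.

Accept if $S=\sum_i\imath(u_i;Y_i)$ exceeds $b=n\xi(R)-(1+\eta)\sqrt Vr_n$. The Type II error is at most $e^{-b}$.

Given $\mathbf x$, equation (2) shows that $S$ has mean $n\lambda R+\sum_i\gamma(x_i)+o(r_n)$ under $H_0$. Its variance is $nV_2+o(n)$. With $s=r_n/(n\sqrt V)$, Chernoff's inequality bounds the remaining Type I error by
$$\exp\{s(b-n\xi(R))+ns^2V/2+o(sr_n)\}=\epsilon_n^{1+2\eta+o(1)}.$$

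*Converse part.* Put $s=(1-\eta)r_n/(n\sqrt V)$ and define a law $\tilde P$ as follows. The source is i.i.d. with law $\mu\propto P_Xe^{-s\gamma}$, and $M=f(\mathbf X)$. Let
$$\pi_i=\tilde P(X_i=\cdot\,|M,X^{i-1}),\qquad \ell_i=\log\frac{\pi_iW}{P_Y},\qquad s_i=s\,1\Big\{\sum_{k\le i}v(\pi_k)\le nV_2\Big\}.$$
Given $\mathbf X$, draw the $Y_i$ independently from $W^{s_i,\ell_i}(\cdot|X_i)$. Then $X_i$ has law $\pi_i$ also given $(M,X^{i-1},Y^{i-1})$. All martingales below refer to this filtration.

The compensator of $\log(\tilde P/P_{XY}^n)$ is at most $(1+o_P(1))ns^2V/2$, and its martingale part is $O_P(s\sqrt n)$. Since $ns^2V/2=(1-\eta)^2\log(1/\epsilon_n)$, the test accepts with $\tilde P$-probability tending to one.

Let $F=\log(\tilde P(\mathbf Y|M)/P_Y^n(\mathbf Y))$. Its increments are bounded. The conditional mean of the $i$th increment is at most
$$D(\pi_iW^{s_i,\ell_i}\|P_Y)=\lambda D(\pi_i\|\mu)+\langle\pi_i,g+\lambda\log\mu\rangle-\Gamma(\pi_i)-s_iv(\pi_i)+O(s^2).$$
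Martingale variance bounds give $\sum_i\pi_i=n\mu+O_P(\sqrt n)$ and
$$\sum_iD(\pi_i\|\mu)=-\log\tilde P(M)+O_P(\sqrt n)\le nR+O_P(\sqrt n).$$
Also $\langle\mu,g+\lambda\log\mu\rangle=\xi(R)-\lambda R-sV_1+O(s^2)$. Therefore
$$F\le n\xi(R)-nsV_1-\sum_is_iv(\pi_i)-\Big[\sum_i\Gamma(\pi_i)+\lambda\Big|nR-\sum_iD(\pi_i\|\mu)\Big|\Big]+o_P(r_n).$$

There is $c_\eta>0$ with the following property for large $n$. If the bracket and $\|\sum_i\pi_i-nP_X\|$ are at most $c_\eta n$, then $\sum_iv(\pi_i)\ge(1-\eta)nV_2$. Otherwise a weak limit of empirical laws of the $\pi_i$ would give an optimal $U$ that violates the definition of $V_2$.

Whether or not the bracket exceeds $c_\eta n$, we obtain $F\le n\xi(R)-(1-\eta)nsV+o_P(r_n)$. Moreover $\log(\tilde P_M/P_M)(M)=o_P(r_n)$, because $D(\tilde P_M\|P_M)=O(ns^2)$. Changing measure from $\tilde P_{M\mathbf Y}$ to $P_MP_Y^n$ on the acceptance event gives
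$$-\log\beta_n\le n\xi(R)-(1-\eta)^2\sqrt Vr_n+o(r_n).$$
Let $\eta\to0$. ∎

### B. Proof of Theorem 2

We need three results, proved in Appendices C and D. The *label* of a distribution $\pi$ on $\mathcal X$ is the index $u$ of the nearest $\pi_u$, with ties broken in a fixed way.

**Lemma 2.** For a regular pair, $\lambda,g,w_u,\pi_u$ extend to analytic functions of $(\mu,s)$ near $(P_X,0)$, and there are analytic $\ell_u$ and $\sigma>0$, with the following properties. Put $W_u=W^{s,\ell_u}$, $q_u=\pi_uW_u$, $\omega(u,x)=w_u\pi_u(x)$ and $\gamma=g+\lambda\log\mu$.

(a) The law $\omega$ has $X$-marginal $\mu$ and mutual information $R$. Also $\ell_u=\log(q_u/P_Y)$ and $m_{s,\ell_u}=\lambda\log\pi_u+g$.

(b) There is $c_0>0$ such that $D(\pi W_u\|q_u)\le(\lambda-2c_0)D(\pi\|\pi_u)$ whenever $\pi$ has label $u$.

(c) We have $\sum_uw_uD(W_u\|W|\pi_u)=s^2\sigma^2/2$. The formula
$$\mathsf e(\mu,s\sigma):=\sum_uw_uD(q_u\|P_Y)=\langle\mu,g\rangle-\lambda(H(\mu)-R)-s\sigma^2/2$$
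defines an analytic function near $(P_X,0)$. Its derivatives in its two arguments are $\gamma$ and $-\sigma$.

(d) At $\mu=\mu_s$ we have $\lambda=\lambda_s$, $\mu_s\propto P_Xe^{-s\gamma/(1+s)}$, $E(\theta)=D_s+\mathsf e(\mu_s,s\sigma)$ and $\theta^2=2D_s+s^2\sigma^2$.

The next lemma is a uniform form of the Cramér and Bahadur–Rao estimates [21].

**Lemma 3.** Let $S=\sum_i\chi_i$ have independent summands with $\mathbb Ee^{|\chi_i|}\le K$ and $\operatorname{Var}S\ge n/K$. For $|s|\le s_0(K)$, let $d\tilde P\propto e^{-sS}dP$ and $\zeta=\operatorname{sgn}(s)\sqrt{2D(\tilde P\|P)}$. Then
$$P[S\le\tilde{\mathbb E}S]=Q(\zeta)+O_K(\phi(\zeta)/\sqrt n).$$
If $s>0$ and $P(\mathcal D^c)\le Q(\zeta)$, then $\tilde P(\mathcal D)\ge\frac12-O_K(n^{-1/2})$.

The main step is a bound on the image size of a subset of a type class $\mathcal T_\mu$. Put $\zeta_-=\max(-\zeta,0)$ and $\Omega(\zeta)=(1+\zeta_-)^5e^{\zeta_-^2/2}$.

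**Theorem 3.** Let the pair be regular, $\|\mu-P_X\|\le c$ and $|\zeta|\le c\sqrt n$. Let $\emptyset\ne A\subseteq\mathcal T_\mu$, and suppose that $W^n(\mathcal D^c|\mathbf x)\le Q(\zeta)$ for every $\mathbf x\in A$. Then
$$-\log P_Y^n(\mathcal D)\le n\,\mathsf e\Big(\mu,\frac\zeta{\sqrt n}\Big)+\lambda\Big(\log\frac{|\mathcal T_\mu|}{|A|}-nR\Big)+\frac{1-\lambda}2\log n+C\Omega(\zeta).$$
Here $\lambda=\lambda(\mu,s)$, where $s\ge0$ solves $s\sigma(\mu,s)=\zeta_+/\sqrt n$.

**1) An averaging identity.** Evaluate the quantities of Lemma 2 at $(\mu_s,s)$. Write $\mathsf e_s=\mathsf e(\mu_s,s\sigma)$ and $z_0=s\sigma\sqrt n$, so that $z^2=z_0^2+2nD_s$. Let $\beta^*$ be the right side of (5). In this subsection, $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ refer to $\mathbf X\sim\mu_s^n$.

For $\mathbf x$ of type $\mu$, define
$$\Upsilon=n\|\mu-\mu_s\|^2,\quad J=\log\frac{\mu_s^n(\mathbf x)}{P_X^n(\mathbf x)}-nD_s,\quad G=\frac J{z_0},\quad\zeta(t)=z_0-G+\frac t{\sqrt n}.$$
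Lemma 2(d) and Pinsker's inequality give
$$n\langle\mu-\mu_s,\gamma\rangle=-J-\sigma\sqrt nG,\qquad G^2\le C\Upsilon,\qquad|J|\le CB\sqrt\Upsilon.\tag{6}$$
Hoeffding's inequality gives $\tilde{\mathbb E}e^{c\Upsilon}\le C$. Direct substitution gives
$$P_X^n(\mathbf x)\phi(\zeta(t))=\phi(z)\mu_s^n(\mathbf x)\varpi(t),\qquad\varpi(t):=e^{-s\sigma t-(G-t/\sqrt n)^2/2}.\tag{7}$$

Apply Lemma 3 to $\chi_i=\gamma(X_i)/(1+s)-\sigma N_i$, with independent standard normal $N_i$. Under the tilted law, $X_i\sim\mu_s$ and $N_i\sim\mathcal N(s\sigma,1)$, and the divergence is $z^2/2$. The event in the lemma is $n^{-1/2}\sum_iN_i\ge\zeta(0)$. Hence $\mathbb EQ(\zeta(0))=Q(z)+O(\phi(z)/\sqrt n)$ under $P_X^n$. By (7), every function $t(\mathbf x)\in[-\infty,\infty]$ satisfies
$$\mathbb E\,Q\big(\zeta(t(\mathbf X))\big)=Q(z)-\frac{\phi(z)}{\sqrt n}\Big(\tilde{\mathbb E}\int_0^{t(\mathbf X)}\varpi(t)\,dt+O(1)\Big).\tag{8}$$

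**2) Direct part.** For each integer $j$, draw a codebook of $\lfloor e^{nR-|j|/B}/(4B)\rfloor$ independent words from $w^n$. Together with one rejection message, this uses at most $e^{nR}$ messages.

Put $\imath(u,x)=\log(\pi_u(x)/\mu_s(x))$ and fix small constants $c_2\ll c_1$. Suppose that $\Upsilon\le c_2n$, and let $0\le k\le c_1n$ be an integer. Call $\mathbf u$ *$k$-good* for $\mathbf x$ if their joint type $\hat\omega$ satisfies
$$|n\langle\hat\omega,\imath\rangle-nR+\log(B\sqrt n)+k|\le C_1,\qquad n\|\hat\omega-\omega\|^2\le C_1(1+\Upsilon+k^2/n).\tag{9}$$

Given $\mathbf x$, a joint type has $d=|\mathcal X|(|\mathcal U|-1)$ free counts. One of them can be chosen to exchange two labels with different values of $\imath(\cdot,x)$. Let the others range over intervals of length $\sqrt n$, and adjust this one to meet the first condition in (9). For large $C_1$, this produces at least $cn^{(d-1)/2}$ joint types satisfying (9).

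By Stirling's formula, each of them has probability at least
$$cn^{-d/2}\exp\{-n\langle\hat\omega,\imath\rangle-Cn\|\hat\omega-\omega\|^2\}.$$
So a random word is $k$-good with probability at least $Be^{-nR+k/2-C(1+\Upsilon)}$.

The encoder uses codebook $j=\lfloor J\rfloor$ and sends a word that is $k$-good for the least possible $k$, denoted $k(\mathbf x)$. It rejects if $\Upsilon>c_2n$ or if there is no such word. By (6), $|j|/B\le C(1+\sqrt\Upsilon)$. Hence the codebook contains no $k$-good word with probability at most
$$\exp\{-e^{k/2-C(1+\Upsilon)}\}.$$
For small $s$, encoder rejection therefore has $P_X^n$-probability at most $e^{-c_3n}$. Setting $k(\mathbf x)=0$ on rejection, we also have $\tilde{\mathbb E}e^{c(\Upsilon+k(\mathbf X))}\le C$. Both statements are averaged over the codebooks.

The detector accepts if
$$S:=\sum_i\ell_{u_i}(Y_i)>b_j:=n\mathsf e_s-j-\lambda\log(B\sqrt n).$$
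For every word that is used, $S$ has variance at least $cn$ under $\prod_iq_{u_i}$. Changing measure to this law and applying Berry–Esseen gives $P_Y^n[S>b_j]\le Ce^{-b_j}/\sqrt n$. Since $\mathbb Ee^J=e^{-nD_s}$, the Type II error is at most $C\beta^*$ for every realization of the codebooks.

By Lemma 3, the conditional Type I error is $Q(\zeta)+O(\phi(\zeta)/\sqrt n)$, with $\zeta=\sqrt n\,\mathsf z(\hat\omega,b_j/n)$. The smooth function $\mathsf z$ is the signed root of
$$\mathsf z(\hat\omega,\eta)^2/2=\max_{s'}s'\Big(\sum_{u,x}\hat\omega(u,x)m_{s',\ell_u}(x)-\eta\Big).$$
At $(\omega,\mathsf e_s)$ the maximizer is $s$ and $\mathsf z=s\sigma$. By Lemma 2(a), at this point
$$\sigma\,d\mathsf z=\langle d\hat\omega,\lambda\imath+\gamma\rangle-d\eta.$$
Taylor's formula with (6) and (9) now gives $\zeta=\zeta(t)$ with $|t|\le C(1+\Upsilon+k(\mathbf x))$. Set $t=0$ on rejection. By (7) and (8), the mean Type I error is at most
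$$Q(z)+C\frac{\phi(z)}{\sqrt n}\tilde{\mathbb E}\big[(1+|t|)e^{s\sigma|t|}\big]+e^{-c_3n}\le Q(z)+C_2\frac{\phi(z)}{\sqrt n},$$
provided that the constant $c$ in the theorem is small.

Run this construction with $z+C_2/\sqrt n$ in place of $z$. Some realization then has Type I error at most $Q(z)=\epsilon$. The parameter $s$ changes by $O(1/n)$, so $\beta^*$ changes by a bounded factor.

**3) Converse part.** Take a scheme with Type I error at most $\epsilon$ and Type II error $\beta=e^{-K}\beta^*$, where $K\ge0$. We must bound $K$.

Define $t(\mathbf x)$ by $W^n(\mathcal D^c_{f(\mathbf x)}|\mathbf x)=Q(\zeta(t(\mathbf x)))$. By (8),
$$\tilde{\mathbb E}\int_0^{t(\mathbf X)}\varpi(t)\,dt\ge-C.\tag{10}$$
Let $A(\mathbf x)$ consist of the sequences $\mathbf x'$ that have the type and the message of $\mathbf x$ and satisfy $t(\mathbf x')\ge t(\mathbf x)$. Put
$$k_1=\log\frac{P_Y^n(\mathcal D_{f(\mathbf x)})}\beta-J-nD_s,\qquad k_2=\log\frac{B|\mathcal T_\mu|}{|A(\mathbf x)|}-nR,\qquad k=k_1+(k_2)_+.$$
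Then $\tilde{\mathbb E}e^{k_1}=1$.

For a given type and message, at most $B|\mathcal T_\mu|e^{-nR-y}$ sequences have $k_2>y$. For a given message, the condition $k_1\in[i,i+1)$ confines $J$ to an interval of length one. By Berry–Esseen, such an interval has $\tilde{\mathbb P}$-probability at most $C/B$. Summing over types and messages gives
$$\tilde{\mathbb P}[k_1\in[i,i+1),\,k_2>y]\le Ce^{-y}.$$
Hence, for $y>0$,
$$\tilde{\mathbb P}[k>y]\le e^{-y/2}+\sum_{i\le y/2}Ce^{-(y-i-1)}\le Ce^{-y/2}.\tag{11}$$

Let $\Upsilon\le c_2n$, $|t|\le c_1n$ and $t\le t(\mathbf x)$, with new small constants $c_2\ll c_1$. Apply Theorem 3 to $A(\mathbf x)$ at level $\zeta(t)$. By Lemma 2(c) and (6),
$$n\,\mathsf e(\mu,\zeta(t)/\sqrt n)=n\mathsf e_s-J-\sigma t+O(\Upsilon+t^2/n).$$
Replacing the multiplier in Theorem 3 by $\lambda_s$ in the logarithmic terms costs $O(1+\Upsilon+t^2/n)$. The multiplier is less than one, so we obtain
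$$K+\sigma t\le k+C\big(\Upsilon+t^2/n+\Omega(\zeta(t))\big).\tag{12}$$
Choose $c_1$ so that $Cc_1\le\sigma/2$.

We claim that for every $\mathbf x$,
$$\int_0^{t(\mathbf x)_+}\varpi(t)\,dt\le C\big(k_++(1+\Upsilon)^3\big).\tag{13}$$
If $k_++\Upsilon>c_2n$, this holds because the integral is at most $\sqrt{2\pi n}$. Otherwise $\zeta(c_1n)\ge0$ and (12) fails at $t=c_1n$, so $t(\mathbf x)<c_1n$.

Now $\zeta(t)_-\le(G-t/\sqrt n)_+$. By (12), each $t\in[0,t(\mathbf x)]$ therefore satisfies either $t\le C(1+k_++\Upsilon)$, or
$$t\le\sqrt nG\quad\text{and}\quad t\le C(1+G)^5e^{(G-t/\sqrt n)^2/2}.$$
The first kind contributes at most $C(1+k_++\Upsilon)$, as $\varpi\le1$. Split the second kind at $\sqrt n/(1+G)$.

- Below this point, $\varpi(t)\le e^{1-G^2/2}$ and $t\le C(1+G)^5e^{G^2/2}$.
- Above it, $\varpi(t)\le C(1+G)^5/t$ and $t\le\sqrt nG$.

Together these contribute at most $C(1+G)^6$, which proves (13). By (11), the right side of (13) has bounded mean.

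Choose $C_3$ so that the event $\{k\le C_3,\Upsilon\le C_3\}$ has $\tilde{\mathbb P}$-probability at least $1/2$. Let $K_1$ be a large constant. If $K>\sigma K_1+C_4$ for a suitable $C_4$, then (12) fails on this event at $t=-K_1$. On the event we then have $t(\mathbf x)<-K_1$, and so $\int_0^{t(\mathbf x)}\varpi\le-cK_1$. For large $K_1$, this and (13) contradict (10). Hence $K\le C$. ∎

### C. Proof of Theorem 3

We use the following lemma, proved in Appendix D by adapting the method of [17]. Write $\operatorname{Var}_i$ for the variance in coordinate $i$ with the other coordinates fixed.

**Lemma 4.** Let $Y_1,\dots,Y_n$ be independent. Let $\chi_i=\chi_i(Y_i)$ satisfy $|\chi_i|\le K$ and $\varsigma^2:=\sum_i\operatorname{Var}\chi_i\ge n/K$. Let $F(\mathbf Y)$ change by at most $K$ when one coordinate changes, and put $\mathcal E=\sum_i\mathbb E\operatorname{Var}_i(F-\chi_i)$. If $\mathbb P(\mathcal D)\ge p$ with $0<p\le1/2$, then
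$$-\log\mathbb E[1_{\mathcal D}e^{-F}]\le\mathbb EF+\varsigma Q^{-1}(p)+\tfrac12\log n+C_K\big(\Omega_p+\sqrt{\Omega_p\mathcal E}\big),$$
where $\Omega_p=p^{-1}\log^2(e/p)$.

Evaluate the quantities of Lemma 2 at the pair $(\mu,s)$ of Theorem 3. Since $\xi(R)>0$, we may number the labels so that $\ell_1$ is nonconstant. Let $\mathbf X$ be uniform on $A$.

We construct an auxiliary output $\mathbf Y$ and a number $\Delta$ that measures how far the posteriors are from the $\pi_u$. The mean log-likelihood ratio will lose $c\Delta$, while Lemma 4 will cost only a multiple of $\sqrt{1+\Delta}$.

**Step 1: the auxiliary law.** Let $\tau_1,\dots,\tau_n$ be i.i.d. uniform on $[0,1]$ and independent of everything else. The subscript $<i$ denotes the coordinates $k$ with $\tau_k<\tau_i$, and $-i$ denotes all coordinates except $i$. Posteriors, entropies and mutual informations are conditional on $\boldsymbol\tau$, and sums of such quantities are averaged over $\boldsymbol\tau$.

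Let $u_i^0(\mathbf x)$ minimize over $u$ the quantity
$$\mathbb E_{\boldsymbol\tau}\big[1\{\tau_i\le\tfrac12\}\,\|P(X_i=\cdot\,|X_{<i}=x_{<i})-\pi_u\|^2\big].\tag{14}$$
Put $u_i(\mathbf x)=u_i^0(\mathbf x)$, unless label 1 occurs fewer than $nw_1/2$ times. In that case put $u_i(\mathbf x)=1$ for all $i$. Let $\nu(\mathbf x)$ be the distance between $\omega$ and the joint type of $(\mathbf u(\mathbf x),\mathbf x)$.

Put $\tilde W_{\mathbf x,i}=W^{s(\mathbf x),\ell_{u_i}}(\cdot|x_i)$, where $s(\mathbf x)\ge0$ is chosen so that
$$\sum_iD(\tilde W_{\mathbf x,i}\|W(\cdot|x_i))=\zeta_+^2/2.\tag{15}$$
The left side is $ns(\mathbf x)^2$ times a smooth function of $s(\mathbf x)$ and the joint type. This function is bounded below because label 1 is frequent. Comparison with Lemma 2(c) gives $|s(\mathbf x)-s|\le Cs\nu(\mathbf x)$.

Fix $\kappa\in(0,1/4]$ such that all these channels, and all $W_u$, have entries at least $2\kappa/|\mathcal Y|$. For any such channel, a superscript $\circ$ means that we subtract $\kappa/|\mathcal Y|$ and divide by $1-\kappa$.

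Given $\mathbf X$, draw $Y_i^\circ\sim\tilde W^\circ_{\mathbf X,i}$ independently, and put $Z_i=(X_i,Y_i^\circ)$. Independently for each $i$, let $Y_i=Y_i^\circ$ with probability $1-\kappa$, and let $Y_i$ be uniform otherwise. Thus $Y_i\sim\tilde W_{\mathbf X,i}$ given $\mathbf X$, and $\mathbf Z\to\mathbf Y$ is a fixed memoryless channel. This channel maps $\rho_u(x,y):=\pi_u(x)W_u^\circ(y|x)$ to $q_u$.

**Step 2: erasures.** Put $S_i(t)=\{k\ne i:\tau_k<t\}$, and let $v_i(t)$ be the label of $P(X_i|Y_{S_i(t)})$. Define
$$h(t)=\sum_iH(Z_i|Z_{S_i(t)}),\qquad\bar h(t)=\sum_iH(Z_i|Y_{S_i(t)}),$$
$$d(t)=\sum_i\mathbb ED\big(P(Z_i|Z_{S_i(t)})\,\|\,\rho_{v_i(t)}\big).$$
Then $h(t)+d(t)=-\sum_i\mathbb E\log\rho_{v_i(t)}(Z_i)\ge\bar h(t)$. Each $Y_k$ is pure noise with probability $\kappa$, so data processing gives $\bar h(t)\ge h((1-\kappa)t)$. Consequently
$$h((1-\kappa)t)-h(t)\le d(t).\tag{16}$$

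Let $\bar\rho_i=P(Z_i|Y_{-i})$ and $a(t)=(h(t)-h(1-\kappa))_+$. The function $a$ is nonincreasing and vanishes for $t\ge1-\kappa$. We have
$$\sum_i\mathbb ED(\bar\rho_i\|\rho_{v_i(t)})=h(t)+d(t)-\bar h(1)\le d(t)+a(t).\tag{17}$$

Fix $\delta=\kappa\min(c_0,1)/8$ and put
$$\Delta=\int_0^{1-\delta}d(t)\,dt.$$
Choose $t_0\in[1-\kappa,1-\kappa/2]$ with $d(t_0)\le2\Delta/\kappa$. By (16) and monotonicity, $a((1-\kappa)t)-a(t)\le d(\min(t,t_0))$. Integrating over $[0,1]$ gives
$$\frac\kappa{1-\kappa}\int_0^1a(t)\,dt\le\Delta+d(t_0)\le C\Delta.$$

Let $\mathcal I=\{i:\tau_i\le1-\delta\}$, and let $\mathcal J$ be its complement. Put $v_i=v_i(\tau_i)$ on $\mathcal I$ and $v_i=v_i(t_0)$ on $\mathcal J$. Given $\boldsymbol\tau$, each $v_i$ is a function of $Y_{<i}$, and $v_{\mathcal J}$ is a function of $Y_{\mathcal I}$. Since $v_i(t)$ does not depend on $\tau_i$, (17) yields
$$\mathbb E\sum_iD(\bar\rho_i\|\rho_{v_i})\le C\Delta,\qquad\mathbb E\sum_{i\in\mathcal J}D(\bar\rho_i\|\rho_{v_i})\le\delta d(t_0)\le\frac{c_0}4\Delta.\tag{18}$$
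For the same reason,
$$\Delta=\mathbb E\sum_{i\in\mathcal I}D\big(P(Z_i|Z_{<i})\|\rho_{v_i}\big).\tag{19}$$

**Step 3: the two sets of labels nearly agree.** Put
$$\Xi=\sum_i\mathbb ED\big(\tilde W^\circ_{\mathbf X,i}\|W^\circ_{v_i}(\cdot|X_i)\big).$$
The bound on $s(\mathbf x)-s$ gives
$$\Xi\le Cs^2\Big(\sum_i\mathbb P[u_i\ne v_i]+n\mathbb E\nu^2\Big).\tag{20}$$
Define also
$$\Xi_1=\mathbb E\sum_{i\in\mathcal I}D\big(P(Y_i^\circ|Z_{<i},X_i)\|W^\circ_{v_i}(\cdot|X_i)\big),$$
$$\Xi_2=\sum_{i\in\mathcal I}I(X_i;Y^\circ_{<i}|X_{<i}),\qquad\Xi_3=I(X_{\mathcal J};Y^\circ_{\mathcal I}|X_{\mathcal I}).$$
The part of $\Xi$ indexed by $\mathcal I$ equals $\Xi_1+\sum_{i\in\mathcal I}I(\mathbf X;Y_i^\circ|Z_{<i},X_i)$. Expanding $I(\mathbf X;Z_{\mathcal I})=H(X_{\mathcal I})+\Xi_3$ by the chain rule shows that the last sum is $\Xi_2+\Xi_3$. Hence
$$\Xi_1+\Xi_2+\Xi_3\le\Xi.\tag{21}$$

By (19), (21) and Pinsker's inequality,
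$$\mathbb E\sum_{i\in\mathcal I}\|P(X_i|X_{<i})-\pi_{v_i}\|^2\le C(\Delta+\Xi).$$
Let $\bar v_i$ be the label of $P(X_i|Y_{-i})$. By (18), $\sum_i\mathbb P[\bar v_i\ne v_i]\le C\Delta$. So the preceding display also holds with $\bar v_i$ in place of $v_i$.

The pair $(\mathbf X,\bar v_i)$ is independent of $\boldsymbol\tau$. By minimality in (14), the same bound, restricted to $\tau_i\le1/2$, holds with $u_i^0$. The points $\pi_u$ are separated, and $(u_i^0,\bar v_i)$ is independent of $\tau_i$. Thus $\sum_i\mathbb P[u_i^0\ne\bar v_i]\le C(\Delta+\Xi)$, and
$$\sum_i\mathbb P[u_i^0\ne v_i]\le C(\Delta+\Xi).\tag{22}$$

Next fix $(u',x')$ and put $\psi(u,x)=1\{u=u'\}(1\{x=x'\}-\pi_{u'}(x'))$. Reveal the pairs $(Z_i,Y_i)$ in the order given by $\boldsymbol\tau$. Then $\sum_{\tau_i\le1/2}\psi(v_i,X_i)$ is a martingale with bounded increments plus a drift of size at most $\sum_{i\in\mathcal I}\|P(X_i|Z_{<i})-\pi_{v_i}\|$. By (19), its second moment is at most $Cn(1+\Delta)$.

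Replace $v_i$ by $u_i^0$ using (22), and then average over $\boldsymbol\tau$ by Jensen's inequality. This gives
$$\mathbb E\Big(\sum_i\psi(u_i^0,X_i)\Big)^2\le Cn(1+\Delta+\Xi).$$
Let $N(u,x)$ and $N(u)$ be the counts of $(\mathbf u^0,\mathbf X)$ and $\mathbf u^0$. We have just bounded $N(u,x)-N(u)\pi_u(x)$ in mean square. Summing over $u$ bounds
$$n\mu-\sum_uN(u)\pi_u=\sum_u(nw_u-N(u))\pi_u.$$
By linear independence, $N(u)-nw_u$ obeys the same bound.

In particular, the exceptional case in Step 1 has probability at most $C(1+\Delta+\Xi)/n$. The bracket in (20) is therefore at most $C(1+\Delta+\Xi)$. For small $s$ we can absorb $\Xi$, and we obtain
$$\Xi\le Cs^2(1+\Delta),\qquad\sum_i\mathbb P[u_i\ne v_i]+n\mathbb E\nu^2\le C(1+\Delta).\tag{23}$$

**Step 4: the cost of being uniform on $A$.** By (19) and the chain rule,
$$-\mathbb E\sum_{i\in\mathcal I}\log\pi_{v_i}(X_i)=H(X_{\mathcal I})+\Delta-\Xi_1-\Xi_2.\tag{24}$$

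Let $\mathcal G$ be the event that each label $u\in\{1,2\}$ occurs at least $\delta nw_u/8$ times in $v_{\mathcal J}$. The set $\mathcal J$ is a random sample independent of $\mathbf u$. So (23) and the Markov and Chebyshev inequalities give $\mathbb P(\mathcal G^c)\le C(1+\Delta)/n$.

Given $(\boldsymbol\tau,X_{\mathcal I})$, the law $P'$ of $X_{\mathcal J}$ is uniform on a set $A'$ of sequences of one type. Fix labels satisfying $\mathcal G$, and put $\Pi=\prod_{i\in\mathcal J}\pi_{v_i}$. We claim that for every integer $j$,
$$\Pi\{x_{\mathcal J}\in A':\log(P'/\Pi)\in[j,j+1)\}\le Cn^{-|\mathcal X|/2}.\tag{25}$$

To see this, condition on the letters whose labels are not 1 or 2. Under $\Pi$, the count vectors $N_1,N_2$ for labels 1 and 2 are independent multinomials. The event fixes $N_1+N_2$, and it confines $\langle N_1,\log(\pi_1/\pi_2)\rangle$ to an interval of length one. The latter condition has probability $O(n^{-1/2})$ by Berry–Esseen. Every value of $N_2$ has probability $O(n^{-(|\mathcal X|-1)/2})$. This proves (25).

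It follows that
$$\sum\sqrt{P'\Pi}\le\sum_j\min\{Ce^{j/2}n^{-|\mathcal X|/2},\,e^{-j/2}\}\le Cn^{-|\mathcal X|/4}.$$
For labels outside $\mathcal G$, the sum is at most 1. Put
$$T=\tfrac12\log(\Pi/P')(X_{\mathcal J})+\tfrac{|\mathcal X|}4 1_{\mathcal G}\log n.$$
If $X_{\mathcal J}$ and $v_{\mathcal J}$ were independent given $(\boldsymbol\tau,X_{\mathcal I})$, we would have $\mathbb Ee^T\le C$. The true law has divergence at most $\Xi_3$ from that decoupled law. The Donsker–Varadhan inequality therefore gives $\mathbb ET\le\Xi_3+C$.

Combining this with (21) and (24), we obtain
$$-\mathbb E\sum_i\log\pi_{v_i}(X_i)\ge\log|A|+\frac{|\mathcal X|}2\log n+\Delta-2\Xi-C-C\Delta\frac{\log n}n.\tag{26}$$

**Step 5: the mean log-likelihood ratio.** Let $F=\log(P_{\mathbf Y}/P_Y^n)$, where $P_{\mathbf Y}$ is the auxiliary output law. Then
$$\mathbb EF=\sum_i\mathbb ED\big(P(Y_i|Y_{<i})\|q_{v_i}\big)+\sum_i\mathbb E\ell_{v_i}(Y_i).\tag{27}$$
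By convexity, data processing and (18), the terms of the first sum with $i\in\mathcal J$ total at most $c_0\Delta/4$.

For $i\in\mathcal I$, put $\pi=P(X_i|Y_{<i})$, whose label is $v_i$. Put $\varepsilon_i=\|P(Y_i|Y_{<i})-\pi W_{v_i}\|$. The inequalities of Jensen and Pinsker give $\mathbb E\sum_{i\in\mathcal I}\varepsilon_i^2\le C\Xi$. All output laws are bounded away from zero, so Lemma 2(b) gives
$$\begin{aligned}D\big(P(Y_i|Y_{<i})\|q_{v_i}\big)&\le D(\pi W_{v_i}\|q_{v_i})+C\varepsilon_i(\varepsilon_i+\|\pi-\pi_{v_i}\|)\\&\le(\lambda-c_0)D(\pi\|\pi_{v_i})+C\varepsilon_i^2.\end{aligned}$$
By convexity and (19), these terms total at most $(\lambda-c_0)\Delta+C\Xi$.

For the second sum in (27), suppose first that $s>0$. Lemma 2(a) says that
$$\ell_v(y)+\frac1s\log\frac{W_v(y|x)}{W(y|x)}=\lambda\log\pi_v(x)+g(x).$$
By (15) and data processing, $\sum_i\mathbb E\log(W_{v_i}/W)(Y_i|X_i)\ge ns^2\sigma^2/2-\Xi$. Hence
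$$\sum_i\mathbb E\ell_{v_i}(Y_i)\le\lambda\sum_i\mathbb E\log\pi_{v_i}(X_i)+n\langle\mu,g\rangle-ns\sigma^2/2+\Xi/s.$$
For $s=0$, Lemma 2(a) gives this directly, without the last two terms. By (23), $\Xi/s\le Cs(1+\Delta)$.

Now insert (26) and Lemma 2(c), and use $nH(\mu)=\log|\mathcal T_\mu|+\frac{|\mathcal X|-1}2\log n+O(1)$. For small $s$ and large $n$,
$$\mathbb EF\le n\,\mathsf e\Big(\mu,\frac{\zeta_+}{\sqrt n}\Big)+\lambda\Big(\log\frac{|\mathcal T_\mu|}{|A|}-nR\Big)-\frac\lambda2\log n-\frac{c_0}2\Delta+C.\tag{28}$$

**Step 6: conclusion.** Given $\mathbf X=\mathbf x$, apply Lemma 4 with $\chi_i=\ell_{u_i}(Y_i)$. The function $F$ has bounded differences, because $P(Y_i|Y_{-i})\ge\kappa/|\mathcal Y|$. As a function of $y_i$, the difference $F-\chi_i$ equals $\log(P(y_i|y_{-i})/q_{u_i}(y_i))$ plus a constant. Thus (18) and (23) give
$$\mathbb E\,\mathcal E(\mathbf X)\le C\sum_i\mathbb E\|P(Y_i|Y_{-i})-q_{u_i}\|^2\le C(1+\Delta).$$

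If $\zeta>0$, then (15) and Lemma 3 allow $p=\frac12-C/\sqrt n$, so that $\varsigma Q^{-1}(p)\le C$.

If $\zeta\le0$, the auxiliary channel is $W^n$ and we take $p=Q(\zeta_-)$. Then $\varsigma\le\sqrt n(\sigma+C\nu)$, and
$$n\,\mathsf e(\mu,0)+\sqrt n\,\sigma\zeta_-=n\,\mathsf e(\mu,\zeta/\sqrt n)+O(\zeta^2).$$
In both cases $\Omega_p\le C\Omega(\zeta)$.

Finally, $P_Y^n(\mathcal D)=\mathbb E[1_{\mathcal D}e^{-F}]$. By Jensen's inequality, $-\log P_Y^n(\mathcal D)$ is at most the average over $\mathbf X$ of the bound in Lemma 4. With (23) and (28), this gives the inequality of Theorem 3 with remainder
$$C\Omega(\zeta)+C\sqrt{\Omega(\zeta)(1+\Delta)}-c_0\Delta/2\le C'\Omega(\zeta).\qquad∎$$

### D. Proofs of Lemmas 1–4

**Lemmas 1 and 2.** For $\pi$ near a zero of $\Gamma$ and $s$ near 0, the equation $\ell=\log(\pi W^{s,\ell}/P_Y)$ has an analytic solution, by the implicit function theorem. This solution is a stationary point of
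$$\ell\mapsto\langle\pi,m_{s,\ell}\rangle-\log\langle P_Y,e^\ell\rangle.$$
Let $\psi_s(\pi)$ be the stationary value. Then
$$\psi_0(\pi)=D(\pi W\|P_Y),\qquad\nabla\psi_s=m_{s,\ell},\qquad\partial_s\psi_s=-s^{-2}D(W^{s,\ell}\|W|\pi).$$

Let $\varphi_u(g,\lambda,s)$ be the local minimum of $\langle\pi,g\rangle-\lambda H(\pi)-\psi_s(\pi)$ near the $u$th zero. By the Hessian condition, it and its minimizer $\pi_u$ are analytic. Consider
$$\mathcal L=\langle\mu,g\rangle-\lambda(H(\mu)-R)-\sum_uw_u\varphi_u(g,\lambda,s).$$
At $(\mu,s)=(P_X,0)$, the values from Sections II and IV form a stationary point in $(g,\lambda,w)$. The Hessian there is $\begin{pmatrix}M&-N^{\mathsf T}\\-N&0\end{pmatrix}$, where $M=-\sum_uw_u\nabla^2\varphi_u\succeq0$ and $N$ has the independent rows $(\pi_u,-H(\pi_u))$.

A vector $(\dot g,\dot\lambda)$ lies in $\ker M$ only if $\dot g+\dot\lambda\log\pi_u$ is constant on $\mathcal X$ for every $u$. There are two distinct $\pi_u$, so $\dot\lambda=0$ and $\dot g$ is constant. Such a vector lies in $\ker N$ only if it is zero. Hence the Hessian is invertible, and the stationary point continues analytically in $(\mu,s)$. Stationarity of $\mathcal L$ and of the minimizers $\pi_u$ gives (a).

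The function $\lambda D(\pi\|\pi_u)-D(\pi W_u\|q_u)$ vanishes with its gradient at $\pi_u$. At $(P_X,0)$ it equals $\Gamma$, by (2). For nearby $(\mu,s)$ it is close to $\Gamma$ uniformly on the simplex, and in $C^2$ near $\pi_u$. It is therefore at least $c\|\pi-\pi_u\|^2$ when $\pi$ has label $u$. This gives (b).

We next show that $\Psi(\mu,s)$ is the stationary value of $\mathcal L$ for $s>0$. For a posterior $\pi$ with label $u$, parts (a) and (b) give
$$D(\pi W_u\|P_Y)+\tfrac1sD(W_u\|W|\pi)\le\langle\pi,g\rangle-\lambda H(\pi).$$
Averaging over posteriors gives $\Psi\le\mathcal L$. Conversely, for any channel $\tilde W$, the Gibbs variational principle gives
$$D(\pi_u\tilde W\|P_Y)+\tfrac1sD(\tilde W\|W|\pi_u)\ge\langle\pi_u\tilde W,\ell_u\rangle+\tfrac1sD(\tilde W\|W|\pi_u)\ge\langle\pi_u,m_{s,\ell_u}\rangle,$$
with equality at $W_u$. So $\omega$ attains $\mathcal L$.

Define $\sigma$ by the first formula in (c). It is analytic, and $\sigma^2(P_X,0)=V_2>0$. Differentiating the stationary value gives $\nabla_\mu\Psi=\gamma$ and $\partial_s\Psi=-\sigma^2/2$. Since $\mathsf e=\Psi-s\sigma^2/2$, we get $d\mathsf e=\langle d\mu,\gamma\rangle-\sigma\,d(s\sigma)$. This proves (c).

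The function $\Psi$ is bounded, so every minimizer in (3) has $D(\mu\|P_X)=O(s)$. Near $P_X$, the objective is strictly convex for small $s$. The minimizer is therefore unique and analytic, and stationarity gives the formula for $\mu_s$. Differentiation gives
$$\Lambda'=D_s+\mathsf e,\qquad\Lambda-s\Lambda'=D_s+s^2\sigma^2/2.$$
This proves (d). It also gives $D_s=V_1s^2/2+O(s^3)$ and $\theta^2=Vs^2+O(s^3)$. Finally, (4) gives $E'(\theta)=-\theta/s$, which proves Lemma 1. ∎

**Lemma 3.** By symmetry, take $s\ge0$. Put $b=\tilde{\mathbb E}S$, so that $d\tilde P/dP=e^{\zeta^2/2-s(S-b)}$. Let $a^2=s^2\operatorname{Var}_{\tilde P}S$ with $a\ge0$, and let $M(a)=e^{a^2/2}Q(a)$. Berry–Esseen under $\tilde P$ gives
$$P[S\le b]=e^{-\zeta^2/2}\,\tilde{\mathbb E}[e^{s(S-b)}1\{S\le b\}]=e^{-\zeta^2/2}\big(M(a)+O(n^{-1/2})\big).$$
Taylor expansion of the cumulant generating function gives $|a-\zeta|\le C\zeta^2/\sqrt n$ and $a\asymp\zeta$. Since $|M'(a)|\le C/(1+a^2)$, the first claim follows.

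For the second claim, $(1_{\mathcal D^c}-1\{S\le b\})(d\tilde P/dP-e^{\zeta^2/2})\le0$ pointwise. Hence
$$\tilde P(\mathcal D^c)\le\tilde P[S\le b]+e^{\zeta^2/2}\big(P(\mathcal D^c)-P[S\le b]\big)\le\tfrac12+Cn^{-1/2}.\qquad∎$$

**Lemma 4.** Constants here depend only on $K$. Center $F$ and the $\chi_i$, and put $S=\sum_i\chi_i$ and $r=|F-S|$. A superscript $(i)$ means that $Y_i$ is resampled. The Efron–Stein inequality gives $\mathbb Er^2\le\mathcal E$. Also $\sum_i\mathbb E(r-r^{(i)})^2\le2\mathcal E$.

Let $L(t)=1/(1+e^{-t})$. Choose $b$ so that
$$p_1:=\mathbb EL(S+r-b)=p\Big(1-\frac1{2\sqrt n}\Big),$$
and put $p_0=\mathbb EL(S-b)$. Since $1\le L(F-b)+e^{b-F}$, we have $p\le p_1+e^b\,\mathbb E[1_{\mathcal D}e^{-F}]$. Thus
$$-\log\mathbb E[1_{\mathcal D}e^{-F}]\le b+\log(2\sqrt n/p).\tag{29}$$

It remains to bound $b$. Let $\Phi(S,r)=\int_0^rL(S+t-b)\,dt$. By exchangeability,
$$\mathbb E[S\Phi(S,r)]=\tfrac12\sum_i\mathbb E\big[(\chi_i-\chi_i^{(i)})\big(\Phi(S,r)-\Phi(S^{(i)},r^{(i)})\big)\big].$$
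Split each difference at $\Phi(S^{(i)},r)$. Under bounded shifts, $L$ and $L'$ change by bounded factors. This gives three estimates.

- The changes in $S$ contribute at least $c\varsigma^2\,\mathbb E\partial_S\Phi=c\varsigma^2(p_1-p_0)$.
- The changes in $r$ contribute at most $C\sum_i\mathbb E[|r-r^{(i)}|L(S+r-b)]\le C\sqrt{n\mathcal Ep}$ in absolute value.
- The left side is at most $\sqrt{\mathcal E\,\mathbb E[S^2L(S+r-b)]}\le C\sqrt{n\mathcal Ep\log(e/p)}$, by Hoeffding's inequality.

Hence $p_1-p_0\le C\sqrt{\mathcal Ep\log(e/p)/n}$. The function $L$ is the distribution function of an integrable variable, so Berry–Esseen gives $p_0\le Q(b/\varsigma)+C/\sqrt n$. Therefore
$$Q(b/\varsigma)\ge p(1-\eta),\qquad\eta:=\frac C{\sqrt n}\Big(\frac1p+\sqrt{\frac{\mathcal E\log(e/p)}p}\Big).$$

If $\eta\le1/2$, then $b\le\varsigma Q^{-1}(p)+C\sqrt n\,\eta$, because $|(Q^{-1})'(t)|\le C/t$ for $t\le1/2$.

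If $\eta>1/2$, apply the bounded differences inequality to $S+r$, whose mean is at most $C\sqrt n$. Since $p_1\ge p/2$, it gives
$$b\le C\sqrt{n\log(e/p)}+C\log(e/p)\le C\sqrt n\,\eta\sqrt{\log(e/p)}+C\log(e/p).$$
In both cases $b\le\varsigma Q^{-1}(p)+C(\Omega_p+\sqrt{\Omega_p\mathcal E})$. Insert this into (29). ∎

### E. Proof of Proposition 1

The rows of $W$ are distinct, so $H(X|U)>0$ implies $I(X;Y|U)>0$. Together with the concavity of $\xi$, this gives $0<\xi(R)<I(X;Y)$ for $0<R<H(X)$. Thus $\Gamma$ has at least two zeros, all interior.

*Binary alphabet.* Identify $\pi$ with $p=\pi(1)$, and put $a_y=W(y|1)$ and $b_y=W(y|0)$. Then
$$p(1-p)\Gamma''(p)=\lambda-\sum_y(a_y-b_y)^2\frac{p(1-p)}{a_yp+b_y(1-p)}.$$
Each fraction has second derivative $-2a_yb_y/(a_yp+b_y(1-p))^3<0$. Hence $\Gamma''$ has at most two zeros.

Let $p_1<p_2$ be zeros of $\Gamma$. They are also zeros of $\Gamma'$, so Rolle's theorem places both zeros of $\Gamma''$ strictly between them. It follows that $\Gamma'$ has exactly three zeros, $\Gamma$ has exactly two, and $\Gamma''(p_1),\Gamma''(p_2)>0$. Both zeros have positive weight, since $R>0$.

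*High rates.* As $R\uparrow H(X)$, the optimal $U$ has $H(X|U)\to0$. So every vertex of the simplex is approached by zeros of $\Gamma$.

The left side of (2) is bounded. Comparing zeros near different vertices gives $\lambda\to0$, and then $g(x)\to D(W(\cdot|x)\|P_Y)$. Thus $\Gamma(\pi)$ converges uniformly to the mutual information of $W$ with input $\pi$. This limit vanishes only at the vertices, so all zeros approach vertices.

For zeros approaching the vertex $x$, and for $x'\ne x$, equation (2) gives
$$\lambda\log\pi(x')\to-D(W(\cdot|x')\|W(\cdot|x))<0.$$
These zeros therefore lie in the convex set $\{\pi:\pi(x')\le e^{-c/\lambda}\text{ for all }x'\ne x\}$. On that set, the Hessian of $\Gamma$ in the coordinates $(\pi(x'))_{x'\neq x}$ is at least $\lambda e^{c/\lambda}-C>0$.

Hence there is exactly one zero near each vertex, and it is nondegenerate. These zeros are linearly independent, and their weights tend to $P_X(x)>0$. ∎

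## References

[1] S. Espinosa, J. F. Silva and P. Piantanida, "On the exponential approximation of Type II error probability of distributed test of independence," arXiv:1910.12831.

[2] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[3] T. S. Han and K. Kobayashi, "Exponential-type error probabilities for multiterminal hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[4] V. Strassen, "Asymptotische Abschätzungen in Shannons Informationstheorie," *Trans. Third Prague Conf. Inf. Theory*, 1962.

[5] I. Csiszár and G. Longo, "On the error exponent for source coding and for testing simple statistical hypotheses," *Studia Sci. Math. Hungar.*, vol. 6, 1971.

[6] I. Sason, "Moderate deviations analysis of binary hypothesis testing," arXiv:1111.1995.

[7] S. Watanabe, "Neyman–Pearson test for zero-rate multiterminal hypothesis testing," arXiv:1611.08175.

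[8] N. Weinberger and Y. Kochman, "On the reliability function of distributed hypothesis testing under optimal detection," arXiv:1801.03687.

[9] J. Liu, R. van Handel and S. Verdú, "Second-order converses via reverse hypercontractivity," arXiv:1812.10129.

[10] S. Watanabe, S. Kuzuoka and V. Y. F. Tan, "Non-asymptotic and second-order achievability bounds for coding with side-information," arXiv:1301.6467.

[11] J. Liu, "Dispersion bound for the Wyner–Ahlswede–Körner network via reverse hypercontractivity on types," arXiv:1805.03367.

[12] L. Zhou, "Exact second-order asymptotics for the discrete Wyner–Ziv problem," arXiv:2610.11998.

[13] X. Li and C. T. Li, "New second-order achievability bounds for coding with side information via type deviation convergence," arXiv:2510.20241.

[14] H. S. Witsenhausen and A. D. Wyner, "A conditional entropy bound for a pair of discrete random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

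[15] Z. Zhang, E.-H. Yang and V. K. Wei, "The redundancy of source coding with a fidelity criterion, Part one: Known statistics," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[16] C. Méasson, A. Montanari and R. Urbanke, "Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[17] L. H. Y. Chen and Q.-M. Shao, "Normal approximation for nonlinear statistics using a concentration inequality approach," *Bernoulli*, vol. 13, 2007.

[18] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[19] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.

[20] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

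[21] R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Ann. Math. Statist.*, vol. 31, 1960.
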